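# Smoothness of the Free Boundary for Thin von Kármán Plates in Tension

Claude

*Autonomous unpublished manuscript*

We study the free boundary in the obstacle problem for a clamped von Kármán plate. Suppose that the domain is smooth and convex, that the obstacle is smooth with negative definite Hessian, and that there is no transverse load. Suppose also that the limiting membrane problem has a regular solution with a coercive gap function; we show that this holds when the edge is stretched enough. We prove that, for sufficiently thin plates lifted by the obstacle, the contact set of every energy minimizer is bounded by a single $C^\infty$ Jordan curve. The reaction consists of a pressure and a line force along this curve, and we find the leading term of each. For general domains, loads and obstacles we prove local smoothness near each regular free boundary point of the limiting membrane at which the stress is positive definite and the contact pressure is positive. No symmetry and no prior information on the contact set of the plate are required.

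## 1. Introduction

Our subject is the curve along which a thin elastic plate leaves a rigid obstacle. Yau and Gao [20] posed the contact of a clamped von Kármán plate with a strictly concave obstacle as a free boundary value problem. They showed that its extremum principles are governed by a gap function, which is nonnegative when the plate is in tension. Their analysis does not describe the free boundary itself. For second order equations the description is classical. Lewy and Stampacchia [15] proved that a linear membrane over a strictly convex plane domain touches a strictly concave analytic obstacle in a region bounded by one analytic Jordan curve, and Kinderlehrer [12] treated minimal surfaces. These proofs depend on the maximum principle, which fails for plates.

For the linear plate, Frehse [9] proved that the deflection has locally bounded second derivatives. Caffarelli and Friedman [4] proved that they are continuous in two dimensions, and this was extended to the von Kármán system in [5]. It is also shown in [4] that the contact set lies in a $C^1$ curve near points where the Laplacians of the plate and the obstacle differ. The edge of a two-dimensional contact region is much less understood. Kinderlehrer, Nirenberg and Spruck [13] raise the regularity of a free boundary that already has some. Pozzolini and Léger [17] perturb a free boundary that is assumed smooth. Aleksanyan [1] obtains $C^{1,\alpha}$ regularity for nearly one-dimensional solutions with zero obstacle, assuming that the noncontact set is nontangentially accessible. Asymptotic expansions for linear variational inequalities with a small parameter are studied by Nazarov [16]. To our knowledge, the theorem of Lewy and Stampacchia has had no counterpart for plates.

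We prove such a counterpart for thin plates whose limiting membrane has a coercive gap function (Theorem 4). It follows from a local result, which needs neither convexity nor minimality (Theorem 3). The proof has three main parts.

First, equilibria that converge to a state of strict tension have stresses that are Hölder continuous uniformly in the thickness (Theorem 1). We use the blow-up method of partial regularity, as in [7].

Second, where the contact pressure is positive, a solution that is flat to fourth order has a regular free boundary (Theorem 2). Here no topological hypothesis is needed. An energy argument in the spirit of Bernis [2] replaces the maximum principle. Since the pressure must be positive, this result does not contain that of [1].

Third, flatness passes from the scale of the membrane down to the scale of the thickness. The second and third parts follow the scheme of improvement of flatness, as in [6, 18].

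The restriction to thin plates is necessary, as we show at the end. We verify the hypothesis on the membrane when the edge is sufficiently stretched. For the unstretched edge of [20] it remains a hypothesis.

## 2. Free Boundary Value Problem and the Gap Function

Let $\Omega\subset\mathbb R^2$ be a bounded smooth domain, and let $\psi,f\in C^\infty(\overline\Omega)$ with $\psi<0$ on $\partial\Omega$. The plate has thickness $h$, Young's modulus $E$ and Poisson ratio $\nu\in(0,\frac12)$. We divide the equations of [20] by $h$, so that $f$ is the load per unit thickness, and put

$$\epsilon^2=\frac{Eh^2}{12(1-\nu^2)},\qquad \mathbb CX=\frac{E}{1-\nu^2}\big((1-\nu)X+\nu(\operatorname{tr}X)I\big).$$

We write $e(u)$ for the symmetric gradient. The mean and the root mean square of $v$ over $B_r(x)$ are denoted by $v_{x,r}$ and $\|v\|_{x,r}$. Standard linear elliptic estimates (see, e.g., [11]) are used without comment.

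**Problem 1.** Find $u\in H^1(\Omega)^2$ and $\xi\in H^2(\Omega)$ such that

$$\sigma=\mathbb C\big(e(u)+\tfrac12\nabla\xi\otimes\nabla\xi\big),\qquad \operatorname{div}\sigma=0,\tag{1}$$

$$\mu:=\epsilon^2\Delta^2\xi-\operatorname{div}(\sigma\nabla\xi)-f\ge0,\qquad \xi\ge\psi,\qquad(\xi-\psi)\mu=0,\tag{2}$$

$$u=\lambda x,\qquad \xi=\partial\xi/\partial n=0\quad\text{on }\partial\Omega.\tag{3}$$

The constant $\lambda\ge0$ measures the stretching of the edge; in [20] it is zero. The reaction $\mu$ is a Radon measure. A solution of (1) and (2) in an open set is called an *equilibrium*. Its contact set is $Z=\{\xi=\psi\}$ and its free boundary is $\Gamma=\partial Z$. Eliminating $u$ from (1) gives

$$\Delta\operatorname{tr}\sigma=-E\det D^2\xi,\qquad \Delta\sigma=\operatorname{cof}D^2(\operatorname{tr}\sigma).\tag{4}$$

By the direct method, the total potential

$$\Pi_\epsilon(u,\xi)=\int_\Omega\Big(\frac{\epsilon^2}2(\Delta\xi)^2+\frac12\mathbb C^{-1}\sigma:\sigma-f\xi\Big)$$

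attains its minimum subject to (3) and $\xi\ge\psi$. Every minimizer solves Problem 1.

**Problem 2 (membrane).** Find $(u_0,\xi_0)$ satisfying (1) and (2) with $\epsilon=0$, such that $u_0=\lambda x$ and $\xi_0=0$ on $\partial\Omega$.

We call a solution *taut* if it belongs to $W^{2,p}(\Omega)$ for all $p<\infty$ and its stress $\sigma_0$ is positive definite on $\overline\Omega$. The latter condition says that the gap function of [20],

$$G(z)=\frac12\int_\Omega\sigma_0\nabla z\cdot\nabla z,$$

is coercive on $H^1_0(\Omega)$.

**Lemma 1.** *Suppose that Problem 2 has a taut solution, and let $(u_\epsilon,\xi_\epsilon)$ minimize $\Pi_\epsilon$. As $\epsilon\to0$, we have $\sigma_\epsilon\to\sigma_0$ in $L^2(\Omega)$, and $\xi_\epsilon\to\xi_0$ in $H^1(\Omega)$ and uniformly.*

*Proof.* Put $z=\xi_\epsilon-\xi_0$ and $\tau=\sigma_\epsilon-\sigma_0$. Expanding the energy as in [20] gives

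$$\Pi_\epsilon(u_\epsilon,\xi_\epsilon)-\Pi_0(u_0,\xi_0)=\frac{\epsilon^2}2\int(\Delta\xi_\epsilon)^2+\frac12\int\mathbb C^{-1}\tau:\tau+G(z)+\int z\,d\mu_0 .$$

Every term on the right is nonnegative. Let $\chi$ be a standard cutoff which vanishes near $\partial\Omega$ and equals $1$ at distance greater than $\epsilon$ from it. For small $\epsilon$ the pair $(u_0,\chi\xi_0)$ is admissible. The gradient of $\chi\xi_0$ is bounded and differs from $\nabla\xi_0$ on a set of area $O(\epsilon)$, and the bending energy is $O(\epsilon)$. Hence the left side is at most $C\epsilon$.

It follows that $\|\tau\|_{L^2}+\|z\|_{H^1}\le C\epsilon^{1/2}$ and $\|z\|_{H^2}\le C\epsilon^{-1/2}$. By interpolation, $\|z\|_{L^\infty}\le C\|z\|_{H^{5/4}}\le C\epsilon^{1/4}$. Q.E.D.

**Lemma 2.** *Let $f=0$. There is $\lambda_0=\lambda_0(\Omega,\psi,\mathbb C)$ such that Problem 2 has a taut solution for every $\lambda\ge\lambda_0$.*

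*Proof.* Put $T=\lambda E/(1-\nu)$, so that $\mathbb C(\lambda I)=TI$. Let $\mathcal T$ be the convex set of symmetric divergence-free fields with $\|\tau\|_{C^{1/2}(\overline\Omega)}\le T/2$. For $\tau\in\mathcal T$, let $\xi\in H^1_0$ solve the obstacle problem for $-\operatorname{div}(a\nabla\,\cdot\,)$, where $a=I+\tau/T$. Since $\operatorname{div}a=0$, this operator equals $-a:D^2$.

The Lewy–Stampacchia inequality [14] gives $0\le-\operatorname{div}(a\nabla\xi)\le|a:D^2\psi|$. Thus $\|\xi\|_{W^{2,p}}\le C_p$, independently of $\tau$ and $T$. Let $u'\in H^1_0$ solve the Lamé system that makes

$$\tau'=\mathbb C\big(e(u')+\tfrac12\nabla\xi\otimes\nabla\xi\big)$$

divergence-free. Then $\|u'\|_{W^{2,p}}+\|\tau'\|_{W^{1,p}}\le C_p$. For large $T$, the map $\tau\mapsto\tau'$ therefore sends $\mathcal T$ into a compact subset of itself. It is continuous, by compactness and uniqueness in both steps. Schauder's theorem gives a fixed point, and $(\lambda x+u',\xi)$ is a taut solution. Q.E.D.

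## 3. A Uniform Estimate for the Stress

Let $0\le\zeta\le1$ be a smooth cutoff with $|\nabla\zeta|\le C/d$ and $|D^2\zeta|\le C/d^2$, and let $S=\operatorname{supp}\nabla\zeta$. For $v\in H^2$ and symmetric divergence-free $a\in L^2$ we have

$$\int D^2v:D^2(\zeta^4v)\ge\frac12\int\zeta^4|D^2v|^2-\frac C{d^4}\int_Sv^2,\tag{5}$$

$$\int a\nabla v\cdot\nabla(\zeta^4v)=\int\zeta^4a\nabla v\cdot\nabla v-\frac12\int v^2\,a:D^2\zeta^4 .\tag{6}$$

For (5), expand the derivative, integrate $\int\zeta^2|\nabla\zeta|^2|\nabla v|^2$ by parts once, and use Young's inequality. For (6), test $\operatorname{div}a=0$ with $v^2\nabla\zeta^4$.

Define the excess of an equilibrium by

$$\mathcal E(x,r)=\|\sigma-\sigma_{x,r}\|_{x,r}^2+\|\nabla\xi-(\nabla\xi)_{x,r}\|_{x,r}^2 .$$

**Lemma 3.** *For each $M\ge1$ there are $\theta\in(0,\frac12)$, $\delta_0>0$ and $C_0$ with the following property. If an equilibrium in $B_r(x)\subset\Omega$ satisfies*

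$$\epsilon\le\delta_0r,\qquad\mathcal E(x,r)\le\delta_0,\qquad M^{-1}I\le\sigma_{x,r}\le MI,$$

*then $\mathcal E(x,\theta r)\le\theta\,\mathcal E(x,r)+C_0r^2$.*

*Proof.* The number $\theta$ is fixed at the end. Suppose that the assertion fails with $\delta_0=1/j$ and $C_0=j$ for each $j$. Let $\delta_j^2$ be the excess at the corresponding radius $r_j$. Then $\delta_j\to0$, $r_j/\delta_j\to0$ and $\beta_j=(\epsilon_j/r_j)^2\to0$.

Rescale to $B_1$, dividing the displacements by $r_j$. The load becomes $O(r_j)$, and the obstacle becomes affine up to $O(r_j)$. Let $Q_j$ be the mean of $\sigma_j$, and let $\ell_j$ be the affine function with the same mean and mean gradient as $\xi_j$. Put

$$\tau_j=(\sigma_j-Q_j)/\delta_j,\qquad v_j=(\xi_j-\ell_j)/\delta_j .$$

These are bounded in $L^2$ and $H^1$ respectively. The strain terms involving $\ell_j$ or $Q_j$ are symmetric gradients. Hence there are fields $V_j$ and measures $\mu_j\ge0$ such that

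$$\mathbb C^{-1}\tau_j=e(V_j)+\tfrac12\delta_j\nabla v_j\otimes\nabla v_j,\qquad\beta_j\Delta^2v_j-\operatorname{div}(\sigma_j\nabla v_j)=\mu_j+o(1).\tag{7}$$

There are also affine functions $A_j$ such that $v_j\ge A_j+o(1)$, with equality on $\operatorname{supp}\mu_j$. The errors $o(1)$ are uniform.

On a square or disc $K$ of any size, $\inf_R\|V-R\|_{L^2(K)}\le C\|e(V)\|_{L^1(K)}$, where $R$ runs over infinitesimal rigid motions [19]. We may thus take $V_j$ bounded in $L^2$. On a grid of squares of side $s$, the same inequality shows that $V_j$ is within $C(s+\delta_j)$, in $L^2$, of the finite-dimensional space of piecewise rigid fields. So $(V_j)$ is precompact in $L^2_{\rm loc}$.

Pass to a subsequence with limits $Q,\tau,v,V$. Then $\tau=\mathbb Ce(V)$ and $\operatorname{div}\tau=0$. Moreover $\mu_j$ converges weakly, as a measure, to $\mu_\infty=-Q:D^2v\ge0$. We use the superharmonic representative of $v$.

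Let $\eta=\zeta^4$. Multiply the first equation in (7) by $2\eta\tau_j$ and the second by $\eta v_j$, and add. Since $\sigma_j=Q_j+\delta_j\tau_j$, the terms $\delta_j\eta\,\tau_j\nabla v_j\cdot\nabla v_j$ cancel. By (5) and (6),

$$I_j:=\int\eta\big(2\mathbb C^{-1}\tau_j:\tau_j+Q_j\nabla v_j\cdot\nabla v_j\big)\le-2\int\tau_j\nabla\eta\cdot V_j+\frac12\int v_j^2\,\sigma_j:D^2\eta+\int\eta A_j\,d\mu_j+o(1).\tag{8}$$

The first two terms on the right converge, because $V_j\to V$ in $L^2_{\rm loc}$, $v_j\to v$ in $L^4$ and $\sigma_j\to Q$ in $L^2$. Let $I_\infty$ be the left side of (8) for the limit fields. By the limit equations, $I_\infty$ is the sum of these two limits and $\int\eta v\,d\mu_\infty$.

Suppose first that $A_j\to A$ along a subsequence. Then $v\ge A$, and (8) gives

$$\limsup I_j\le I_\infty-\int\eta(v-A)\,d\mu_\infty .\tag{9}$$

Lower semicontinuity forces $(v-A)\mu_\infty=0$. By the strong minimum principle, $v-A$ is either identically zero or everywhere positive. In both cases $\mu_\infty=0$.

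Otherwise $\|A_j\|_{L^2(B_1)}\to\infty$. Since $(A_j)_+$ is bounded in $L^2(B_1)$, we have $A_j\to-\infty$ locally uniformly in $B_1$. Then (9) holds for every constant $A$, and again $\mu_\infty=0$.

It now follows from (9) that $\tau_j$ and $\nabla v_j$ converge strongly in $L^2_{\rm loc}$. The limits solve homogeneous elliptic systems with constant coefficients. Therefore $\delta_j^{-2}\mathcal E(x_j,\theta r_j)$ tends to a number at most $C_1\theta^2$, where $C_1$ depends only on $M$ and $\mathbb C$. This is a contradiction if $C_1\theta<1$. Q.E.D.

**Theorem 1.** *Let $(u_\epsilon,\xi_\epsilon)$ be equilibria in a neighborhood of $x_*\in\Omega$, with $\sigma_\epsilon\to\sigma_0$ in $L^2$ and $\xi_\epsilon\to\xi_0$ in $H^1$ as $\epsilon\to0$. Suppose that $\sigma_0$ and $\nabla\xi_0$ are continuous and that $\sigma_0(x_*)$ is positive definite. Then, for small $\epsilon$, the stresses $\sigma_\epsilon$ are bounded in $C^{1/2}$ on a fixed neighborhood of $x_*$.*

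*Proof.* Choose $M$ with $2M^{-1}I\le\sigma_0(x_*)\le MI/2$, and let $\kappa>0$. There is $r_0\le\kappa$ such that, for small $\epsilon$ and all $x\in B_{r_0}(x_*)$,

$$\mathcal E(x,r_0)\le\kappa,\qquad|(\sigma_\epsilon)_{x,r_0}-\sigma_0(x_*)|\le\kappa .$$

As long as Lemma 3 applies, it gives $\mathcal E(x,\theta^kr_0)\le C\kappa\theta^k$, and the means of the stress move by at most $C\kappa^{1/2}$ in total. For small $\kappa$ the iteration therefore continues down to a radius comparable to $\epsilon$. Hence

$$\mathcal E(x,r)\le Cr\qquad(\epsilon\le r\le r_0).\tag{10}$$

Rescale $B_\epsilon(x)$ to $B_1$ as before, and let $v$ be the deflection minus its affine approximation. Then

$$\Delta^2v=\operatorname{div}(\sigma\nabla v)+\mu+O(\epsilon),\qquad\|v\|_{H^1}\le C\epsilon^{1/2},\qquad\|\sigma\|_{L^2}\le C.$$

Testing with a cutoff bounds the local mass of $\mu$ by $C\epsilon^{1/2}$. The third derivatives of the fundamental solution of $\Delta^2$ are $O(1/|x|)$. So we obtain in succession, locally and with norms at most $C\epsilon^{1/2}$,

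$$v\in W^{2,8/5},\qquad\nabla v\in L^8,\qquad\sigma\nabla v\in L^{8/5},\qquad D^2v\in L^4 .$$

By (4), the stress minus its mean has norm at most $C\epsilon^{1/2}$ in $H^2(B_{1/2})$, and hence in $C^{1/2}(B_{1/2})$. Scaling back and using (10), we conclude by Campanato's criterion. Q.E.D.

## 4. The Scalar Problem and Flat Free Boundaries

Theorem 1 allows us to regard the stress as a given coefficient.

**Problem 3.** Let $0<\beta\le1$, let $a$ be a bounded symmetric divergence-free field, and let $g$ be bounded. Find $w\in H^2$ such that

$$w\ge0,\qquad\mu:=\beta\Delta^2w-\operatorname{div}(a\nabla w)+g\ge0,\qquad w\mu=0 .$$

For an equilibrium, $w=\xi-\psi$ solves this problem with

$$\beta=\epsilon^2,\qquad a=\sigma,\qquad g=\epsilon^2\Delta^2\psi-\sigma:D^2\psi-f.\tag{11}$$

In the interior of the contact set $\mu=g$, so $g$ is the contact pressure. We write $\Gamma=\partial\{w>0\}$ and assume from now on that

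$$0\le a\le MI,\qquad M^{-1}\le g\le M,\qquad[g]_{C^{1/2}}\le M.\tag{12}$$

Let $P$ solve Problem 3 with the same $\beta$ and $a$, with any bounded $\tilde g$ in place of $g$, and with reaction $\tilde\mu$. Put $v=w-P$, and test the difference of the two equations with $\zeta^4v$. By (5) and (6),

$$\int\zeta^4\Big(\frac\beta2|D^2v|^2+a\nabla v\cdot\nabla v\Big)+\int\zeta^4(P\,d\mu+w\,d\tilde\mu)\le C\Big(\frac\beta{d^4}+\frac M{d^2}\Big)\int_Sv^2+\int\zeta^4(\tilde g-g)v.\tag{13}$$

**Lemma 4.** *The following hold for solutions of Problem 3 satisfying (12).*

(i) *Suppose that $\beta=1$ or $a\ge M^{-1}I$. There is $c=c(M,\rho)>0$ such that $\|w\|_{L^2(B_\rho)}\le c$ implies $w=0$ in $B_{\rho/2}$.*

(ii) *Suppose that $a_j\ge M^{-1}I$, $\beta_j\to0$, and $w_j$ converges in $L^2$. Then $w_j$ converges locally uniformly.*

*Proof.* (i) Use (13) with $P=0$ and $\tilde\mu=\tilde g=g$. Let $\rho_k=\rho(1+2^{-k})/2$ and $Y_k=\int_{B_{\rho_k}}w^2$. Let $\zeta_k$ be a cutoff between $B_{\rho_{k+1}}$ and $B_{\rho_k}$, and put $F_k=\zeta_k^4w$. Then

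$$\|F_k\|_{L^1}+\|\nabla F_k\|_{L^2}^2\le C^{k+1}Y_k .$$

When $\beta=1$, the gradient bound follows by interpolation. Nash's inequality $\|F\|_{L^2}^2\le C\|F\|_{L^1}\|\nabla F\|_{L^2}$ now gives $Y_{k+1}\le C^{k+1}Y_k^{3/2}$, with a larger $C$. Hence $Y_k\to0$ if $Y_0$ is small.

(ii) Put $J(\rho)=\int_{B_\rho(x)}(|\nabla w|^2+\beta|D^2w|^2)$. This is locally bounded, by (13) with $P=0$. Now let $P$ be the mean of $w$ over $B_{2\rho}(x)\setminus B_\rho(x)$, with $\tilde g=0$. For $\rho\ge\sqrt\beta$, (13) and Poincaré's inequality give

$$J(\rho)\le C\big(J(2\rho)-J(\rho)\big)+C\rho^2 .$$

Iteration yields $J(\rho)\le C\rho^{2\gamma}$ for some $\gamma>0$. On a ball of radius $\sqrt\beta$, the embedding $H^2\subset L^\infty$ bounds the oscillation of $w$ by $CJ(\sqrt\beta)^{1/2}$. Comparing the means at successive radii, we find that the oscillation on $B_\rho(x)$ is at most $C\rho^\gamma$ for $\rho\ge\sqrt\beta$. The assertion follows. Q.E.D.

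For $\beta=1$, part (i) says that $w$ vanishes wherever it is small compared with $r^4$ on a ball of radius $r$. We must therefore approximate $w$ to fourth order, one order beyond its cubic growth. We use the functions $q_+^3/6$, where $q$ is a polynomial of degree at most two. A calculation gives

$$H[q]:=\Delta^2(q^3/6)=L_{\nabla q}(D^2q)+q\big(2|D^2q|^2+(\Delta q)^2\big),\qquad L_{\mathbf p}(X)=2|\mathbf p|^2\operatorname{tr}X+4X\mathbf p\cdot\mathbf p.\tag{14}$$

We say that $w$ is *$(q,\delta)$-flat* in $B_r(x_0)$ if

$$|q(x_0)|\le\frac r{2M},\qquad|H[q](x_0)+g(x_0)|\le Mr^{1/2},\qquad\|w-q_+^3/6\|_{x_0,r}\le\delta r^4 .$$

**Lemma 5.** *There are $\theta\in(0,\frac12)$, $\delta_0>0$ and $C_0$, depending only on $M$, with the following property. Let $w$ solve Problem 3 in $B_r(x_0)$ with $\beta=1$ and (12), and let $x_0\in\Gamma$. Suppose that $w$ is $(q,\delta)$-flat there, that $r^{1/2}\le\delta_0\delta\le\delta_0^2$, and that*

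$$M^{-1}\le|\nabla q(x_0)|\le M,\qquad|D^2q|\le M.\tag{15}$$

*Then $w$ is $(q',\theta^{1/2}\delta)$-flat in $B_{\theta r}(x_0)$ for some $q'$ with $|q'-q|\le C_0\delta r^2$ in $B_r(x_0)$.*

*Proof.* Take $x_0=0$. The function $P=q_+^3/6$ solves Problem 3 with $\tilde g=a:D^2P-H[q]$ on $\{q>0\}$ and $\tilde g=g$ elsewhere. Indeed, its reaction consists of the pressure $g$ on $\{q\le0\}$ and the line density $|\nabla q|^3$ on $\{q=0\}$. In $B_r$ we have $|D^2P|\le Cr$, and so $|\tilde g-g|\le Cr^{1/2}$.

Consider a sequence of counterexamples with $\delta_0\to0$; we omit the index. Then $\delta\to0$ and $r^{1/2}=o(\delta)$. Along a subsequence, $q(rx)/r$ converges to an affine function $\ell$ with gradient $\mathbf p\ne0$. The function $r^{-4}w(rx)$ solves Problem 3 with $\beta=1$ and with (12) preserved. By (13),

$$\frac{w(rx)-P(rx)}{\delta r^4}$$

is bounded in $H^2_{\rm loc}(B_1)$. We may assume that it converges locally uniformly to some $v$.

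On compact subsets of $\{\ell>0\}$, both $w(rx)$ and $P(rx)$ are eventually positive, so $\Delta^2v=0$ there. On compact subsets of $\{\ell<0\}$, $P(rx)$ eventually vanishes and $r^{-4}w(rx)\to0$. By Lemma 4(i), $w(rx)$ eventually vanishes there too. Since $0\in\Gamma$, it follows that $\ell(0)=0$.

Thus $v\in H^2_{\rm loc}$ vanishes on one half-disc and is biharmonic on the other. It satisfies clamped boundary conditions on the diameter, so it is smooth up to it. Hence

$$\big|v-\tfrac12\ell_+^2k\big|\le C_1|x|^5\quad\text{in }B_{1/2},$$

where $k$ is a polynomial of degree at most two with coefficients bounded by $C_1=C_1(M)$. The equation for $v$ gives $L_{\mathbf p}(D^2k)=\Delta^2(\ell^2k/2)=0$.

Put

$$q'(x)=q(x)+\delta r^2k(x/r)+t(\mathbf p\cdot x)^2 .$$

For $t=0$, (14) shows that $H[q'](0)+g(0)=o(\delta)$. The derivative of this quantity in $t$ tends to $12|\mathbf p|^4$. We may therefore choose $t=o(\delta)$ so that it vanishes. Then $q'(0)=o(r)$, and

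$$\frac{q'(rx)_+^3-q(rx)_+^3}{6\delta r^4}\longrightarrow\tfrac12\ell_+^2k$$

uniformly. Consequently $\|w-(q')_+^3/6\|_{0,\theta r}\le(C_1\theta^5+o(1))\delta r^4$. If $C_1\theta^{1/2}<1$ and $C_0$ is a large multiple of $C_1$, all the conclusions hold far along the sequence. This is a contradiction. Q.E.D.

**Theorem 2.** *For each $M\ge1$ there are $r_1,\delta_1>0$ with the following property. Let $w$ solve Problem 3 in $B_{2r}$ with $\beta=1$ and (12), where $r\le r_1$ and $0\in\Gamma$. Suppose that a polynomial $q$ of degree at most two satisfies (15) at $0$, and that*

$$q(0)=0,\qquad|H[q](0)+g(0)|\le r^{1/2},\qquad\|w-q_+^3/6\|_{0,2r}\le\delta_1r^4 .$$

*Then, near $0$, $\Gamma$ is a $C^{1,1}$ curve with $w=0$ on one side and $w>0$ on the other. On the positive side, $w$ is $C^{3,\alpha}$ up to $\Gamma$ for every $\alpha<1$, and*

$$w=0,\qquad\nabla w=0,\qquad D^2w=0,\qquad D^3w=\mathbf p\otimes\mathbf p\otimes\mathbf p\quad\text{on }\Gamma.\tag{16}$$

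*Here $\mathbf p\ne0$ is normal to $\Gamma$ and points into $\{w>0\}$, and $|\mathbf p(0)-\nabla q(0)|\le C(M)r$.*

*Proof.* After increasing $M$, the solution is $(q,2\delta_1)$-flat in $B_r(x_0)$ for all $x_0\in\Gamma$ near $0$. Iterate Lemma 5 at $x_0$. At the radius $\rho=\theta^kr$, the coefficients of degree $i$ change by at most $C\delta_1\theta^{k/2}\rho^{2-i}$. So, if $\delta_1$ and then $r_1$ are chosen small, (15) persists and the polynomials converge to some $q_{x_0}$ with $q_{x_0}(x_0)=0$.

Put $\mathbf p(x_0)=\nabla q_{x_0}(x_0)$. Then $|\mathbf p(x_0)-\nabla q(0)|\le C(M)r$. From here on, constants may depend on $r$. By (13), the mean square estimates imply uniform ones, and we obtain

$$|w-(q_{x_0})_+^3/6|\le C|x-x_0|^{9/2}.\tag{17}$$

For small $t>0$, (17) shows that $w>0$ at $x_0+t\nabla q(0)$. Together with Lemma 4(i), rescaled to a ball of radius comparable to $t$, it also shows that $w=0$ near $x_0-t\nabla q(0)$. A line parallel to $\nabla q(0)$ can therefore cross $\Gamma$ only from the interior of the contact set into its complement. Each such line near $0$ crosses exactly once, and $\Gamma$ is a graph.

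Let $x_0,x_1\in\Gamma$ be at a small distance $d$, and put $\ell_i(x)=\mathbf p(x_i)\cdot(x-x_i)$. By (17), $|(\ell_0)_+^3-(\ell_1)_+^3|\le Cd^4$ in $B_{10d}(x_0)$. Take cube roots on a ball of radius $d$ where $\ell_0\ge d|\mathbf p(x_0)|$. This gives $|\ell_0-\ell_1|\le Cd^2$ there, and hence

$$|\mathbf p(x_1)-\mathbf p(x_0)|\le Cd,\qquad|\mathbf p(x_0)\cdot(x_1-x_0)|\le Cd^2 .$$

So the graph is $C^{1,1}$, with normal $\mathbf p$.

In $\{w>0\}$ we have $\Delta^2w=a:D^2w-g$. Interior estimates and (17) give $|D^2w|\le C\operatorname{dist}(\cdot,\Gamma)$. Thus $\Delta w$ has a bounded Laplacian and vanishes on $\Gamma$, so it belongs to $W^{2,p}$ up to $\Gamma$ for every $p<\infty$. Each second derivative of $w$ then has its Laplacian in $L^p$ and vanishes on $\Gamma$, so it also belongs to $W^{2,p}$. This proves the $C^{3,\alpha}$ regularity, and (16) follows from (17). Q.E.D.

For the von Kármán system, the stress is not smooth across $\Gamma$. We obtain higher regularity by a reflection argument of the kind used in [15].

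**Lemma 6.** *Suppose that the conclusions of Theorem 2 on $\Gamma$ and $w$, including (16), hold near a point for an equilibrium, with $w=\xi-\psi$. Then, near that point, $\Gamma$ is $C^\infty$, and $\xi$ and $\sigma$ are $C^\infty$ up to $\Gamma$ from either side.*

*Proof.* Fix $0<\alpha<1$. Suppose that $\Gamma\in C^{m,\alpha}$ and that $w\in C^{m+2,\alpha}$ up to $\Gamma$. This holds for $m=1$, and we prove it for $m+1$.

By (4), $\sigma\in W^{2,p}$ across $\Gamma$ for all $p<\infty$. For $m\ge2$, apply the Schauder estimate for the transmission problem to each equation in (4) in turn. In all cases $\sigma$ is $C^{m,\alpha}$ up to $\Gamma$ from either side. Hence $F=\Delta^2w$ is $C^{m,\alpha}$ up to $\Gamma$ on the positive side.

Put $z=x_1+ix_2$, $\Phi=w_{zz}$ and $\Psi=\Phi_{\bar z}$. Then $\Psi_{\bar z}=F/16$. By (16), $\Phi=0$ and $\Psi\ne0$ on $\Gamma$. Therefore $\Sigma=\bar z-\Phi/\Psi$ satisfies

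$$\Sigma=\bar z\ \text{ on }\Gamma,\qquad\Sigma_{\bar z}=\frac{\Phi F}{16\Psi^2}\ \text{ in }\{w>0\}.$$

Let $\varphi(\omega)$ map an upper half-disc conformally onto a one-sided neighborhood in $\{w>0\}$, sending the diameter into $\Gamma$. By the Kellogg–Warschawski theorem, $\varphi$ is $C^{m,\alpha}$ up to the diameter and $\varphi'\ne0$ there. For $T=\Sigma\circ\varphi$ we find

$$T_{\bar\omega}=XY,\qquad X=\tfrac1{16}(\Phi F)\circ\varphi,\qquad Y=\overline{\varphi'}\,/(\Psi\circ\varphi)^2 .$$

The factor $X$ is $C^{m,\alpha}$ and vanishes on the diameter. The factor $Y$ is $C^{m-1,\alpha}$. Also, $\Psi$ is the sum of a holomorphic function and a $C^{m+1,\alpha}$ function, namely the Cauchy transform of an extension of $F/16$. With $d=\operatorname{Im}\omega$, Cauchy's estimates therefore give

$$|D^mY|\le Cd^{\alpha-1},\qquad|D^{m+1}Y|\le Cd^{\alpha-2}.$$

It follows that the gradient of $XD^mY$ is $O(d^{\alpha-1})$. So $XD^mY\in C^\alpha$, and $XY\in C^{m,\alpha}$.

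On the diameter $T=\bar\varphi$, so $\operatorname{Im}(T+\varphi)$ and $\operatorname{Re}(T-\varphi)$ vanish there. Their Laplacians are $C^{m-1,\alpha}$, so they are $C^{m+1,\alpha}$. The equations $(T\pm\varphi)_{\bar\omega}=XY$ give the same regularity for the other two components. Thus $\varphi$ and $\Gamma$ are $C^{m+1,\alpha}$.

Finally, apply the Schauder estimate for the Dirichlet problem, first to $\Delta w$ and then to the second derivatives of $w$. This gives $w\in C^{m+3,\alpha}$. Q.E.D.

## 5. The Thin Plate Limit

At distances much greater than $\epsilon$, the plate leaves the obstacle quadratically. The passage from quadratic to cubic growth is described by the elementary profile

$$U(t)=\tfrac12t^2-t+1-e^{-t}\quad(t>0),\qquad U(t)=0\quad(t\le0).$$

It is $C^{2,1}$. It satisfies $U''''-U''+1=0$ for $t>0$, and $U'''(0+)=1$.

Consider Problem 3 with $\beta=\epsilon^2$. In addition to (12), assume that

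$$a\ge M^{-1}I,\qquad[a]_{C^{1/2}}\le M.\tag{18}$$

Given a point $x_0$, a unit vector $n$ and a number $b$, put

$$P_{n,b}(x)=\frac{g(x_0)}s\,l^2\,U\Big(\frac{(x-x_0)\cdot n-b}l\Big),\qquad s=a(x_0)n\cdot n,\quad l=\frac\epsilon{\sqrt s}.\tag{19}$$

This is an exact solution when the coefficients are frozen at $x_0$, and $|D^2P_{n,b}|\le C$. It therefore solves Problem 3 for the variable field $a$, with

$$\tilde g=g(x_0)+(a-a(x_0)):D^2P_{n,b}.$$

In particular, $|\tilde g-g|\le Cr^{1/2}$ in $B_r(x_0)$.

**Lemma 7.** *There are $\theta\in(0,\frac12)$, $\delta_0>0$ and $C_0$, depending only on $M$, with the following property. Let $w$ solve Problem 3 in $B_r(x_0)$ with $\beta=\epsilon^2$, (12) and (18), and let $x_0\in\Gamma$. Suppose that*

$$\epsilon\le\delta_0r,\qquad r^{1/2}\le\delta_0\delta\le\delta_0^2,\qquad|b|\le r/2,\qquad\|w-P_{n,b}\|_{x_0,r}\le\delta r^2 .$$

*Then there are $n'$ and $b'$ with*

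$$|n'-n|\le C_0\delta,\qquad|b'|\le\theta r/2,\qquad\|w-P_{n',b'}\|_{x_0,\theta r}\le\theta^{1/2}\delta(\theta r)^2 .$$

*Proof.* Take a sequence of counterexamples with $\delta_0\to0$, and replace $w$ by $r^{-2}w(x_0+rx)$. The parameters $\epsilon$ and $b$ are then divided by $r$. We may assume that $n=e_2$, that $b\to b_\infty$, and that $a$ and $g$ converge uniformly to constants $Q$ and $g_\infty$.

By Lemma 4(ii), $w$ converges locally uniformly to $g_\infty(x_2-b_\infty)_+^2/(2Q_{22})$. Since $w(0)=0$, we have $b_\infty\ge0$. Since $0\in\Gamma$, Lemma 4(i) excludes $b_\infty>0$.

Because $|\tilde g-g|=o(\delta)$, (13) bounds $(w-P_{n,b})/\delta$ in $H^1_{\rm loc}$. Let $v$ be a limit in $L^2_{\rm loc}$. By Lemma 4(i), $v=0$ for $x_2<0$. On compact subsets of $\{x_2>0\}$ both reactions eventually vanish, so $Q:D^2v=0$ there. Boundary regularity gives

$$\Big|v-(x_2)_+\Big(c_0+c_1\Big(x_1-\frac{Q_{12}}{Q_{22}}x_2\Big)\Big)\Big|\le C_1|x|^3\quad\text{in }B_{1/2},\tag{20}$$

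with $|c_0|+|c_1|\le C_1=C_1(M)$.

Put $U_l(t)=l^2U(t/l)$. As $l\to0$, we have $U_l\to t_+^2/2$, $U_l'\to t_+$ and $l\,\partial_lU_l\to0$, locally uniformly. Hence the first derivatives of $P_{n,b}$ in $(n,b)$ converge uniformly to those of

$$\frac{g_\infty(x\cdot n-b)_+^2}{2\,Qn\cdot n}.$$

At $(e_2,0)$ these derivatives are, up to sign, $g_\infty/Q_{22}$ times the two functions in (20). We can therefore change $n$ and $b$ by $O(\delta)$ so that $(P_{n',b'}-P_{n,b})/\delta$ converges to the function subtracted from $v$ in (20). Then $b'\to0$ and

$$\|w-P_{n',b'}\|_{0,\theta}\le(C_1\theta^3+o(1))\delta .$$

This is a contradiction if $C_1\theta^{1/2}<1$ and $C_0$ is large. Q.E.D.

**Theorem 3.** *Assume the hypotheses of Theorem 1. Suppose that $g_*=-(\sigma_0:D^2\psi+f)(x_*)>0$, and that $x_*$ is a regular free boundary point of the limit, in the sense that*

$$(\xi_0-\psi)(x)=\frac{g_*}{2s_*}\big((x-x_*)\cdot n_*\big)_+^2+o(|x-x_*|^2),\qquad s_*=\sigma_0(x_*)n_*\cdot n_*,\tag{21}$$

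*for a unit vector $n_*$. Then there is a fixed neighborhood of $x_*$ in which the following hold for all small $\epsilon$.*

(i) *$\Gamma_\epsilon$ is a $C^\infty$ graph in the direction $n_*$, and $Z_\epsilon$ is its subgraph. The functions $\xi_\epsilon$ and $\sigma_\epsilon$ are $C^\infty$ up to $\Gamma_\epsilon$ from either side. The deflection is $C^{2,1}$ but not $C^3$.*

(ii) *With $g_\epsilon$ given by (11),*

$$\mu_\epsilon=g_\epsilon\mathbf 1_{Z_\epsilon}\,dx+N_\epsilon\,\mathcal H^1|_{\Gamma_\epsilon},\qquad g_\epsilon>0,\quad N_\epsilon>0.\tag{22}$$

(iii) *If $x_\epsilon\in\Gamma_\epsilon$ and $x_\epsilon\to x_*$, then the outer normal of $Z_\epsilon$ at $x_\epsilon$ tends to $n_*$. Moreover, locally uniformly in $y$,*

$$\frac{(\xi_\epsilon-\psi)(x_\epsilon+\epsilon y)}{\epsilon^2}\to\frac{g_*}{s_*^2}\,U(\sqrt{s_*}\,y\cdot n_*),\qquad\frac{N_\epsilon(x_\epsilon)}\epsilon\to\frac{g_*}{\sqrt{s_*}}.\tag{23}$$

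*Proof.* By Theorem 1, $\sigma_\epsilon$ converges uniformly near $x_*$. So $w_\epsilon=\xi_\epsilon-\psi$ solves Problem 3 there, with (12) and (18) holding for a fixed $M$. By Lemma 4(ii), $w_\epsilon$ converges locally uniformly.

Let $x_\epsilon\in\Gamma_\epsilon$ tend to $x_*$ along some sequence, and fix $0<\delta\le\delta_0$. By (21), there is a radius $r_0$ at which the hypotheses of Lemma 7 hold at $x_\epsilon$ for all small $\epsilon$, with $n=n_*$ and $b=0$. Fix $R\ge1/\delta_0$ and iterate the lemma down to a radius in $[R\epsilon,R\epsilon/\theta)$. Put

$$W_\epsilon(y)=\epsilon^{-2}w_\epsilon(x_\epsilon+\epsilon y).$$

In $L^2(B_R)$, this function is within $O(\epsilon^{1/2})$ of a profile (19) with parameter $1$ in place of $\epsilon$. The offset of that profile is bounded, and its direction is within $C\delta$ of $n_*$.

The function $W_\epsilon$ solves Problem 3 with $\beta=1$, so it is bounded in $H^2_{\rm loc}(B_R)$ by (13). Every subsequential limit is therefore a locally uniform limit, and is a profile. Since $0$ is a free boundary point of $W_\epsilon$, the limiting offset is zero, as in Lemma 7. Since $\delta$ and $R$ are arbitrary, the first limit in (23) follows.

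We have $U(t)=\frac16(t-t^2/12)_+^3+O(|t|^5)$. So this limit equals $q_+^3/6+O(|y|^5)$, where

$$q=\Big(\frac{g_*}{\sqrt{s_*}}\Big)^{1/3}\Big(t-\frac{\sqrt{s_*}}{12}t^2\Big),\qquad t=y\cdot n_*,\qquad H[q](0)=-g_* .$$

For each small fixed $r$, Theorem 2 therefore applies to $W_\epsilon$ once $\epsilon$ is small. By Lemma 6, $\Gamma_\epsilon$ is $C^\infty$ near $x_\epsilon$. By (16), the reaction there has the form (22), with $N_\epsilon(x_\epsilon)=\epsilon|\mathbf p(0)|^3$. Since $r$ is arbitrarily small, $\mathbf p(0)\to\nabla q(0)$. This proves the remaining limits in (iii).

The sequence $x_\epsilon$ was arbitrary. Hence there is a fixed neighborhood of $x_*$ in which, for small $\epsilon$, every point of $\Gamma_\epsilon$ has these local properties and has an outer normal $n$ with $n\cdot n_*>\frac12$.

Take a small square in this neighborhood, centered at $x_*$, with $n_*$ pointing upward. By (21), $w_\epsilon>0$ on its top side for small $\epsilon$. By (21) and Lemma 4(i), applied at the scale of the square, $w_\epsilon=0$ near its bottom side. A vertical segment can cross $\Gamma_\epsilon$ only transversally, and only out of $Z_\epsilon$. It therefore crosses exactly once. This proves (i) and (ii). Q.E.D.

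Thus the edge of the contact region carries a concentrated force. To leading order, it equals the total contact pressure on a strip of width $\epsilon/\sqrt{s_*}$.

## 6. The Contact Set for a Concave Obstacle

In this section we assume that

$$\Omega\text{ is convex},\qquad f=0,\qquad D^2\psi<0\text{ on }\overline\Omega,\qquad\max\psi>0.\tag{24}$$

We use the following theorem of Caffarelli [3], in the form given for variable coefficients by Focardi, Gelli and Spadaro [8]. Let $a$ be symmetric, uniformly elliptic and locally Lipschitz, and let $g$ be positive and locally Hölder continuous. Let $w\ge0$ solve the obstacle problem $\operatorname{div}(a\nabla w)=g\mathbf 1_{\{w>0\}}$. Then each free boundary point $x_0$ is of one of two types.

- At a *regular* point, $w$ has the expansion (21). Nearby, the free boundary is a $C^1$ curve with the contact set on one side.
- At a *singular* point, $w=\frac12B(x-x_0)\cdot(x-x_0)+o(|x-x_0|^2)$, where $B\ge0$ and $a(x_0):B=g(x_0)$.

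The next lemma adapts the tangent plane and gradient map arguments of [12, 15].

**Lemma 8.** *Assume (24), and let $(u_0,\xi_0)$ be a taut solution of Problem 2. Then all points of $\Gamma_0$ are regular, and $Z_0$ is the closed region bounded by one $C^1$ Jordan curve.*

*Proof.* By (4), $\sigma_0$ is $C^1$ in $\Omega$. Put $\mathcal L=\sigma_0:D^2$, $g_0=-\mathcal L\psi>0$ and $D=\Omega\setminus Z_0$. Then $\mathcal L\xi_0\le0$ in $\Omega$, with equality in $D$. The set $Z_0$ is compact. It is nonempty, since otherwise $\xi_0=0$, contrary to $\max\psi>0$.

Let $x_0$ be a singular point, and let $\ell\ge\psi$ be the tangent plane of $\psi$ at $x_0$. Then

$$\xi_0-\ell=\tfrac12A(x-x_0)\cdot(x-x_0)+o(|x-x_0|^2),\qquad A=D^2\psi(x_0)+B,\qquad\sigma_0(x_0):A=0 .$$

Suppose that $A\ne0$, so that $A$ is indefinite. The set $\{x\in\overline\Omega:\xi_0>\ell\}$ does not meet $Z_0$. By the maximum principle, each of its components meets $\partial\Omega$. Its intersection with $\partial\Omega$ is $\{\ell<0\}\cap\partial\Omega$, which is connected by convexity. Hence the set is connected, and so is its part in $\Omega$.

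We can therefore complete a short segment through $x_0$, in the positive eigendirection of $A$, to a Jordan curve in $\Omega$ on which $\xi_0\ge\ell$. Since $\mathcal L\xi_0\le0$, we have $\xi_0\ge\ell$ inside the curve. But the inside contains points arbitrarily near $x_0$ in the negative eigendirection, a contradiction.

Thus $A=0$ and $B>0$, and $x_0$ is an isolated point of $Z_0$. It follows that $\Gamma_0$ is a finite disjoint union of $C^1$ Jordan curves and points.

The set $D$ is connected. Indeed, on a component not adjacent to $\partial\Omega$, the positive function $\xi_0-\psi$ would be a subsolution with zero boundary values. So $Z_0$ is a finite disjoint union of closed Jordan regions and points. Since $\nabla\psi$ is injective, the same is true of $K=\nabla\psi(Z_0)$, and $\mathbb R^2\setminus K$ is connected.

We claim that $\nabla\xi_0(\partial D)\subset K$. On $\Gamma_0$ this is clear. At $x\in\partial\Omega$, with outer normal $n$, Hopf's lemma gives $\nabla\xi_0(x)=-t_0n$ with $t_0>0$. For $0\le t<t_0$, consider $y\mapsto\xi_0(y)+t\,n\cdot y$. Its maximum on $\partial\Omega$ is attained at $x$, and it increases inward from $x$. By the maximum principle in $D$, its maximum on $\overline\Omega$ is attained on $Z_0$. Hence $-tn\in K$. Letting $t\to t_0$ proves the claim.

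In $D$, the equation $\mathcal L\xi_0=0$ gives $|D^2\xi_0|^2\le-C\det D^2\xi_0$. So $\nabla\xi_0$ is a reflected quasiregular map, and it is either constant or open. If it were constant, $\xi_0$ would vanish in $D$. Then $\psi$ and $\nabla\psi$ would vanish on $\Gamma_0$, contrary to (24).

Thus $\nabla\xi_0(D)$ is a bounded open set whose boundary lies in $K$. Since $\mathbb R^2\setminus K$ is connected and unbounded, $\nabla\xi_0(\overline D)\subset K$. This connected set meets every component of $K$ and has interior points. So $K$, and with it $Z_0$, is a single Jordan region. In particular there are no singular points. Q.E.D.

**Theorem 4.** *Assume (24), and suppose that Problem 2 has a taut solution, as it does for $\lambda\ge\lambda_0$. Then there is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, every minimizer of $\Pi_\epsilon$ has the following properties.*

(i) *The contact set $Z_\epsilon$ is the closed region bounded by one $C^\infty$ Jordan curve $\Gamma_\epsilon$.*

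(ii) *The deflection belongs to $C^{2,1}_{\rm loc}(\Omega)$ and is $C^\infty$ up to $\Gamma_\epsilon$ from either side. Its third normal derivative jumps at every point of $\Gamma_\epsilon$.*

(iii) *The reaction is given by (22). As $\epsilon\to0$, the curves $\Gamma_\epsilon$ converge to $\Gamma_0$ together with their normals $n$, and*

$$g_\epsilon=-\sigma_0:D^2\psi+o(1),\qquad N_\epsilon=\epsilon\left(\frac{-\sigma_0:D^2\psi}{\sqrt{\sigma_0n\cdot n}}+o(1)\right),$$

*uniformly on $Z_\epsilon$ and on $\Gamma_\epsilon$ respectively.*

*Proof.* It suffices to consider an arbitrary sequence of minimizers with $\epsilon\to0$. By Lemma 1, Theorem 1 applies at every point of $\Omega$. Thus $\sigma_\epsilon\to\sigma_0$ and $g_\epsilon\to g_0>0$ locally uniformly.

Since $\xi_\epsilon\to\xi_0$ uniformly on $\overline\Omega$, the set $Z_\epsilon$ eventually lies in any given neighborhood of $Z_0$. By Lemma 4(i), it eventually contains any given compact subset of the interior of $Z_0$. Hence $\Gamma_\epsilon\to\Gamma_0$ in the Hausdorff distance.

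By Lemma 8, Theorem 3 applies at every point of $\Gamma_0$. By compactness, $\Gamma_\epsilon$ is a $C^\infty$ curve for small $\epsilon$, and the limits in Theorem 3(iii) hold uniformly along it. This gives (iii). It also gives (ii), because equilibria are smooth away from $\Gamma_\epsilon$ by interior elliptic regularity.

Finally, choose a smooth vector field which points strictly out of $Z_0$ along $\Gamma_0$. Its trajectories fill a collar of $\Gamma_0$. For small $\epsilon$, this collar contains $\Gamma_\epsilon$, and each trajectory starts in $Z_\epsilon$ and ends outside it. By the convergence of the normals, every crossing of $\Gamma_\epsilon$ is transversal and outward. Each trajectory therefore crosses exactly once. So $\Gamma_\epsilon$ is a single Jordan curve, which proves (i). Q.E.D.

*Remark.* Theorem 4 fails for thick plates. Let $\Omega$ be the unit disc, let $f=0$, fix $\lambda$, and take $\psi=1-5|x|^2-|x|^4$. This obstacle appears in the computations of [10], where the effect below is observed.

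For $\epsilon\ge1$, comparison with a fixed admissible pair bounds the minimizing deflections in $H^2$, and hence their stresses in $L^2$. The contact sets thus stay in a fixed compact subset of $\Omega$. The last part of the proof of Theorem 1, applied at unit scale, bounds $\sigma_\epsilon$ on that subset. So (11) gives $g_\epsilon=-64\epsilon^2+O(1)<0$ there for large $\epsilon$. Since $g_\epsilon=\mu_\epsilon\ge0$ in the interior of $Z_\epsilon$, that interior is empty.
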